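# A Short Proof That the Simplex Method Is Not Always Well Behaved under Worst-Case Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Ogryczak's theorem that no simplex-type algorithm is well behaved (backward stable) on a sufficiently general class of linear-programming problems. The proof consists of one inequality and a passage to the limit. Two points left informal in the original are made precise. First, rounding errors are taken in the worst case allowed by a well-behaved linear solver. Second, a class is sufficiently general if it contains problems whose optimal bases all have an arbitrarily large condition number of a kind adapted to degeneracy. Under this error model, every class to which the original argument applies satisfies our hypothesis. Degeneracy together with an unbounded ordinary condition number is not enough.

## 1. INTRODUCTION

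Our subject is the effect of rounding errors on the solution that the simplex method returns for a linear-programming (LP) problem. Computations are carried out in floating-point arithmetic of relative precision $\varepsilon$ (see [8]).

Ogryczak [5, Theorem 4.2] asserted that no simplex-type algorithm is well behaved on a sufficiently general class of LP problems. His proof first develops a residual criterion for good behavior. It then applies the criterion, by an order-of-magnitude argument, once to algorithms that keep negative computed components and once to algorithms that replace them by zero. We know of no other proof. The one given here needs no lemma and treats both kinds of algorithm at once.

A rigorous proof must settle two matters that are informal in [5]. One is which rounding errors can occur. The argument in [5] treats the error bound of the linear solver as attained, and we state this as a worst-case convention in Section 2. The other is the meaning of "sufficiently general." We define it in Section 3, where the theorem is proved.

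Section 4 examines the definition. It covers every class that is closed under row operations and contains a problem with only degenerate optimal bases. It is also necessary for the loss of feasibility on which the proof in [5] rests. An example shows that the theorem is false if one asks only for degenerate bases with unbounded ordinary condition numbers.

## 2. PRELIMINARIES

We use the setting of [5]. The problem is

$$\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{2.1}$$

where $A$ is an $m\times n$ matrix and $b\ne0$. Its feasible set is $Q$ and its optimal set is $S$. All problems are *regular* (see [7]): $A$ has rank $m$, some $x>0$ is feasible, and $A^Ty<c$ for some $y$. Norms are Euclidean for vectors and spectral for matrices. The vector $x_+$ is obtained from $x$ by replacing its negative components by zero.

Let $Q^\varepsilon=Q^\varepsilon(k_1,k_2)$ be the set of all $z\ge0$ such that

$$(A+\delta A)z=b+\delta b\quad\text{for some}\quad \|\delta A\|\le k_1\varepsilon\|A\|,\quad \|\delta b\|\le k_2\varepsilon\|b\|.$$

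Let $S^\varepsilon=S^\varepsilon(k_1,k_2,k_3)$ be the set of points that minimize $(c+\delta c)^Tz$ over $Q^\varepsilon$ for some $\|\delta c\|\le k_3\varepsilon\|c\|$.

**DEFINITION 2.1.** An algorithm is *well behaved* on a class $\mathbb D$ of regular problems if there are constants $k_0,k_1,k_2,k_3$ with the following property. For every problem in $\mathbb D$ and all sufficiently small $\varepsilon$, the computed solution $x$ satisfies

$$\|x-z\|\le k_0\varepsilon\|x\|\quad\text{for some } z\in S^\varepsilon(k_1,k_2,k_3). \tag{2.2}$$

In [5] this is written with the distance from $x\neq0$ to $S^\varepsilon$, which is equivalent after enlarging $k_0$.

It remains to describe the solution of a nonsingular square system $Bw=b$. We call $w$ *admissible* if

$$\|Bw-b\|\le\varepsilon\,(\|B\|\,\|w\|+\|b\|). \tag{2.3}$$

By the theorem of Rigal and Gaches [6], these are exactly the solutions of systems $(B+\delta B)w=b+\delta b$ with $\|\delta B\|\le\varepsilon\|B\|$ and $\|\delta b\|\le\varepsilon\|b\|$. Thus (2.3) is the guarantee given by a well-behaved linear solver. A fixed positive factor on its right side would change only the constants below.

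**WORST-CASE CONVENTION.** For each system $Bw=b$ the solver may return any admissible vector, and (2.2) is required to hold whichever vectors it returns.

Some convention of this kind is unavoidable, because an algorithm that returns an exact optimal solution is well behaved.

## 3. PRINCIPAL RESULT

A *basis* is a nonsingular $m\times m$ submatrix $B$ of $A$. Its *basic solution* has basic part $u=B^{-1}b$ and is zero elsewhere. We call $B$ *feasible* or *optimal* if its basic solution belongs to $Q$ or to $S$, respectively. A feasible basis is *degenerate* if the set $Z=\{i:u_i=0\}$ is nonempty.

**DEFINITION 3.1** (see [5]). A *simplex-type* algorithm selects a basis $B$ and returns the vector whose nonbasic part is zero and whose basic part is either $w$ or $w_+$, where $w$ is the computed solution of $Bw=b$. In the second case we say that it *truncates*.

The selection rule is arbitrary. It may even inspect the computed solutions for all bases before choosing one.

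In [5], a sufficiently general class is one that allows degeneracy and in which errors amplified by $\kappa(B)=\|B\|\,\|B^{-1}\|$ cannot be regarded as being of order $\varepsilon$. To make this precise we measure the amplification that degeneracy exposes. For a feasible basis, let $v^\sharp$ be the vector $v\in R^m$ with its negative components *in the positions $Z$* replaced by zero. Then $(tv)^\sharp=tv^\sharp$ for $t\ge0$, and

$$(u+v)_+=u+v^\sharp\quad\text{for all sufficiently small } v. \tag{3.1}$$

Put

$$\chi(B)=\frac{\|B\|}{\|A\|}\,\max_{\|Bv\|=1}\|Bv^\sharp\|. \tag{3.2}$$

If $B$ is nondegenerate, then $v^\sharp=v$ and $\chi(B)\le1$. In all cases $\|v^\sharp\|\le\|v\|$, so $\chi(B)\le\kappa(B)$. A large value of $\chi$ therefore requires both of the features named in [5].

**DEFINITION 3.2.** A class $\mathbb D$ is *sufficiently general* if for every $K$ it contains a problem all of whose optimal bases satisfy $\chi(B)>K$.

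**THEOREM 3.3.** *Under the worst-case convention, no simplex-type algorithm is well behaved on a sufficiently general class of regular LP problems.*

*Proof.* Suppose that some algorithm is well behaved with constants $k_0,\dots,k_3$. Fix a problem of the class whose optimal bases all satisfy $\chi(B)>k_0+k_1+k_2$. For each basis $B$ let the solver return

$$w=u+\varepsilon\|B\|\,\|u\|\,v,\qquad u=B^{-1}b,$$

where $v$ attains the maximum in (3.2) if $B$ is optimal, and $v=0$ otherwise. The residual has norm at most $\varepsilon\|B\|\,\|u\|$. Since $w\to u$ and $b\ne0$, the vector $w$ is admissible for small $\varepsilon$.

There are finitely many bases, so the algorithm selects the same $B$ along some sequence $\varepsilon\to0$. We work along this sequence, with $x$ the output and $z$ as in (2.2).

Whether or not the algorithm truncates, $Ax_+=Bw_+$. Since $z\ge0$, we have $\|x_+-z\|\le\|x-z\|$. Since $z\in Q^\varepsilon$, it follows that

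$$\|Bw_+-b\|\le\|A\|\,\|x-z\|+\|Az-b\|\le\varepsilon\big(k_0\|A\|\,\|x\|+k_1\|A\|\,\|z\|+k_2\|b\|\big). \tag{3.3}$$

The vectors $x$ and $z$ stay bounded, so in the limit $Bu_+=b$, that is, $u_+=u$. Hence $B$ is feasible, and $x$ and $z$ converge to its basic solution. Every $q\in Q\subset Q^\varepsilon$ satisfies $(c+\delta c)^Tz\le(c+\delta c)^Tq$, and $\delta c\to0$. Hence $B$ is optimal.

By (3.1), for small $\varepsilon$ the left side of (3.3) now equals

$$\varepsilon\|B\|\,\|u\|\,\|Bv^\sharp\|=\varepsilon\,\chi(B)\,\|A\|\,\|u\|.$$

Divide (3.3) by $\varepsilon\|A\|\,\|u\|$ and let $\varepsilon\to0$. As $\|x\|,\|z\|\to\|u\|$ and $\|b\|\le\|A\|\,\|u\|$, we obtain $\chi(B)\le k_0+k_1+k_2$, a contradiction. ∎

The optimality of $z$ was used only to show that $B$ is optimal. So the same proof applies to the problem of solving $Ax=b$, $x\ge0$, with $Q^\varepsilon$ in place of $S^\varepsilon$ and "feasible" in place of "optimal." It also applies if $S^\varepsilon$ is taken to be the union of the optimal sets of the perturbed problems, because for a regular problem these sets approach $S$ as the perturbation tends to zero [7].

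The idea that degeneracy turns the forward error of $w$ into a loss of feasibility is Ogryczak's. Inequality (3.3) is the easy half of his Lemma 3.2, applied to $x_+$ instead of $x$. That substitution is what merges his two cases. The harm done to $Ax=b$ by moving an infeasible variable onto its bound is also familiar from work on ratio tests [4].

The theorem does not conflict with the error analysis of the Bartels-Golub algorithm [1, 2], which concerns the basic systems alone. Nor does it conflict with the recent work [3], which gives conditions under which a floating-point implementation selects the same bases as an exact one.

## 4. SUFFICIENTLY GENERAL CLASSES

This section is not needed for the proof of Theorem 3.3. It shows that the hypothesis is easily met and that nothing covered by the argument of [5] has been lost.

A natural way for a class to impose no special structure on the matrix is to be *closed under row operations*: together with $(A,b,c)$ it contains $(TA,Tb,c)$ for every nonsingular $T$. In such a class one degenerate problem is enough.

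**THEOREM 4.1.** *If a class of regular problems is closed under row operations and contains a problem whose optimal bases are all degenerate, then it is sufficiently general.*

*Proof.* Take such a problem, and a unit vector $y$ that is orthogonal to no nonzero column of $A$. Apply $T=yy^T+\eta I$ with $\eta>0$. This changes neither the basic solutions nor their optimality.

For an optimal basis $B$, the vector $p=B^Ty$ has no zero component. Choose $i\in Z$ and $j\notin Z$, the latter being possible because $b\neq0$. With $e_i$ denoting the $i$th unit vector, put

$$v=(p_i/p_j)e_j-e_i,\qquad\text{so that}\qquad v^\sharp=(p_i/p_j)e_j .$$

Then $y^TBv=0$, and as $\eta\to0$,

$$TBv=\eta Bv\to0,\qquad TBv^\sharp\to p_iy\ne0,\qquad \frac{\|TB\|}{\|TA\|}\to\frac{\|B^Ty\|}{\|A^Ty\|}>0.$$

Thus $\chi(TB)\to\infty$ for each of the finitely many optimal bases. ∎

**COROLLARY 4.2.** *Let $2\le m<n$. Under the worst-case convention, no simplex-type algorithm is well behaved on the class of all regular $m\times n$ problems.*

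*Proof.* The class is closed under row operations. Minimize $x_2+\dots+x_n$ subject to $x\ge0$, $x_1+\dots+x_n=1$, and $x_j-x_{j+1}=0$ for $2\le j\le m$. This problem is regular: the rows are independent, and we may take $x=(1/n,\dots,1/n)^T$ and $y=-e_1$. Its only optimal solution is $e_1$, so its optimal bases are all degenerate. Apply Theorems 4.1 and 3.3. ∎

We turn to necessity. The proof in [5] proceeds by asserting that every simplex-type algorithm that finds an optimal basis violates one of the bounds

$$\|Ax-b\|\le k\varepsilon(\|A\|\,\|x\|+\|b\|),\qquad \|(-x)_+\|\le k\varepsilon\|x\|, \tag{4.1}$$

whatever the constant $k$. The next theorem shows that this can be true only on classes that satisfy Definition 3.2.

**THEOREM 4.3.** *Suppose that $\mathbb D$ is not sufficiently general, so that for some $K$ every problem in $\mathbb D$ has an optimal basis with $\chi(B)\le K$. Select such a basis and truncate. Then, for each problem and all sufficiently small $\varepsilon$, every admissible $w$ gives an output $x$ that satisfies (4.1) with $k=3K$ and belongs to $Q^\varepsilon(3K,0)$.*

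*Proof.* By (2.3), $\|w-u\|\le\varepsilon\kappa(B)(\|w-u\|+2\|u\|)$, so $w\to u$ uniformly over admissible vectors. For small $\varepsilon$, (3.1), (3.2) and (2.3) give

$$\|Ax-b\|=\|B(w-u)^\sharp\|\le K\frac{\|A\|}{\|B\|}\|Bw-b\|\le K\varepsilon\|A\|(\|w\|+\|u\|)\le3K\varepsilon\|A\|\,\|x\|.$$

Since $x\ge0$, this proves (4.1). The rank-one perturbation $\delta A=(b-Ax)x^T/\|x\|^2$, as in [6], shows that $x\in Q^\varepsilon(3K,0)$. ∎

We close with two examples. The first shows that $\chi$ cannot be replaced by $\kappa$, even when every basis is degenerate.

**EXAMPLE 4.4.** Consider the class of problems

$$A=\begin{pmatrix}\eta&1&\eta&1\\ \eta&-1&0&0\\0&0&\eta&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad c=0,\qquad 0<\eta\le1.$$

They are regular, as $x=\frac14(\eta^{-1},1,\eta^{-1},1)^T$ and $y=-e_1$ show. Any three columns form a degenerate optimal basis. Each basis has columns of lengths $\sqrt2$ and $\eta\sqrt2$, so $\kappa(B)\ge1/\eta$.

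Positive scaling of the columns does not change the maximum in (3.2), and $\|B\|\le\|A\|$. Hence $\chi(B)$ is bounded for all bases independently of $\eta$. Since $c=0$, we have $S^\varepsilon=Q^\varepsilon$. By Theorem 4.3, a truncating algorithm is well behaved on this class.

The second example shows that errors of the kind used in Theorem 3.3 do occur in ordinary rounding.

**EXAMPLE 4.5.** For $\eta=2^{-s}$, $s\ge1$, minimize $x_2+x_3$ subject to $x\ge0$ and

$$3x_1+3x_2+3x_3=1,\qquad x_1+(1+\eta)x_2+(1-\eta)x_3=\tfrac13 .$$

The optimal solution is $(\frac13,0,0)^T$, and the optimal bases consist of columns $1,2$ and of columns $1,3$. Use binary arithmetic with $t>s$ digits and rounding to nearest, so that $\varepsilon=2^{-t}$. Only the datum $\frac13$ is rounded, and it becomes $\frac13+\delta$ with $\delta=(-1)^t\varepsilon/6$. The exact solutions of the two stored basic systems are

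$$\left(\tfrac13-\delta/\eta,\ \delta/\eta\right)^T\qquad\text{and}\qquad\left(\tfrac13+\delta/\eta,\ -\delta/\eta\right)^T.$$

For either basis and every second value of $t$, the vector $w_+$ misses the first equation by $\varepsilon/(2\eta)$. As $\|A\|\le6$ and $\|u\|=\frac13$, inequality (3.3) forces $k_0+k_1+k_2\ge1/(4\eta)$.

So an algorithm that ends, on each of these problems, at the same optimal basis for all large $t$ is not well behaved on this family, even if it solves the stored system exactly. An algorithm that switches bases with the sign of $\delta$ avoids this error. The worst-case convention excludes that escape by allowing different bases to incur different errors.

## 5. CONCLUSION

Under worst-case rounding, the constants of any well-behaved simplex-type algorithm must satisfy $k_0+k_1+k_2\ge\chi(B)$ for some optimal basis of each problem. Ogryczak's theorem follows at once, with "sufficiently general" understood as in Definition 3.2. That definition includes every class on which the original argument is valid in this error model. Like the original proof, ours concerns the errors that a well-behaved solver is permitted to make. It does not claim that every particular program makes them.
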